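# Massively Parallel Single-Linkage Clustering in Linear Space Beyond Constant Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic $O(\log n)$-round massively parallel (MPC) algorithm that computes a $(1+\eta)$-approximate Single-Linkage Clustering of $n$ points for every number of clusters. Its total space is $O(n)$ in any metric of doubling dimension $\lambda\le c\log n/\log\log n$, and hence under any norm in dimension of that order. Earlier algorithms with this guarantee and near-linear space were given for constant dimension. For $\lambda$ up to $c\log n$ our total space is $n^{1+2^{-\Omega(\log n/\lambda)}}$, whereas spanners require $2^{\Omega(\lambda)}n$. Both the dimension threshold and this trade-off are optimal, up to the constant multiplying $\lambda$ and a logarithmic factor, among algorithms that access points only through distances. Under the one cycle vs. two cycles conjecture, the number of rounds is optimal as well.

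## 1 Introduction

### 1.1 Single-linkage clustering

Let $V$ be a set of $n$ points with distance function $\rho$, where coinciding points are allowed. The *separation* of a partition of $V$ is the least distance between points of different parts. The $k$-Single-Linkage Clustering problem ($k$-SLC) asks for a partition into $k$ nonempty parts with the largest separation. A partition is $A$-approximate if its separation is at least $1/A$ times the optimum.

Deleting the $k-1$ longest edges of a minimum spanning tree (MST) solves the problem. Accordingly, an algorithm solves $k$-SLC *for all $k$* if it outputs one spanning tree to which this rule can be applied for every $k$.

We measure dimension intrinsically. The *doubling dimension* of $V$ is at most $\lambda$ if, for every $D$, each subset of diameter at most $D$ is a union of at most $2^\lambda$ sets of diameter at most $D/2$. A volume argument gives $\lambda\le 4d$ under every norm on $\mathbb R^d$, and $\lambda$ can be much smaller than $d$. Iterating the definition gives the following.

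**Fact 1.1.** For $0<\delta\le D$, a set of diameter at most $D$ can be partitioned into at most $(2D/\delta)^\lambda$ sets of diameter at most $\delta$.

### 1.2 Massively parallel computation

Each machine stores $O(s)$ items, where $s=n^\alpha$ for a constant $0<\alpha<1$. In a round it computes locally and then sends and receives $O(s)$ items. The *total space* is $s$ times the number of machines. An item is a point or a number, so total space $O(n)$ is linear in the input size. A machine holding two points can evaluate their distance in one step.

We use two known deterministic results. Both need linear total space and $\tilde O(s)$ time per machine per round.

* Sorting and prefix sums on $\mathrm{poly}(n)$ items take $O(1)$ rounds [G99, GSZ11].
* The components and a minimum spanning forest of a graph with $n$ vertices and $\mathrm{poly}(n)$ edges take $O(\log n)$ rounds. This is the PRAM algorithm of [AS87], with each step simulated by sorting.

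The second result also turns a tree into cluster labels for any given $k$.

### 1.3 Our results and previous work

Yaroslavtsev and Vadapalli [YV18] gave a randomized $(1+\eta)$-approximation for all $k$ in $O(\log n)$ rounds and total space $\tilde O(n)$, under $\ell_1$, $\ell_2$ and $\ell_\infty$ in constant dimension. They left higher dimensions open. Their hardness results for these norms need dimension $\Omega(\log n)$, so the two sides concern different inputs.

The best later bounds that we know for arbitrary $\alpha$ and dimension come from the well-separated pair decompositions of Oh and Shin [OS26a]. These yield $(1+\eta)$-spanners, whose MSTs solve our problem. Their size is exponential in the dimension. This is inherent, since a spanner of stretch below 2 keeps every edge inside far-apart copies of the uniform metric on $2^\lambda$ points. Spanners therefore give linear space only for $\lambda=O(1)$, and near-linear space only for $\lambda=O(\log\log n)$.

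| Source | Input | Total space | Deterministic |
|---|---|---|---|
| [YV18] | $\ell_1^d,\ell_2^d,\ell_\infty^d$, fixed $d$ | $\tilde O(n)$ | no |
| [OS26a] | $\ell_2^d$, fixed $d$ | $\eta^{-O(d)}n$ | yes |
| [OS26a] | any metric, fixed $\lambda$ | $\eta^{-O(\lambda)}n\log^3 n$ | no |
| **Theorem 2.1** | any metric, $\lambda\le \frac{c\log n}{\log\log n}$ | $O(n)$ | yes |
| **Theorem 2.1** | any metric, $\lambda\le c\log n$ | $O(n^{1+2^{-\Omega(\log n/\lambda)}})$ | yes |
| **Theorem 3.3** | black-box metrics, $\lambda\le c\log n$ | $\tilde\Omega(n^{1+2^{-O(\log n/\lambda)}})$ | lower bound, randomization allowed |

*Table 1: $(1+\eta)$-approximate $k$-SLC in $O(\log n)$ rounds, for small constants $\eta$ and $c$.*

Our algorithm needs no coordinates and no bound on the ratio of distances. At $\lambda=\epsilon\log n$ it replaces the space $n^{1+\Theta(\epsilon)}$ of spanners by $n^{1+2^{-\Omega(1/\epsilon)}}$. Theorem 3.2 shows that $\Omega(\log n)$ rounds are conditionally necessary under every $\ell_p$ in dimensions that the algorithm covers. We also observe that for $\ell_1$ and $\ell_\infty$ in fixed dimension no approximation is needed (Section 2.2).

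Fewer rounds are possible in two special cases, which our results do not supersede. These are the Euclidean plane [CZ24], and fixed $d$ with $\alpha>\max\{\frac{d+1}{d+2},\frac45\}$ [GWZ25]. The algorithms of [ANOY14, JMNZ24, OS26b] approximate the total weight of the MST, which does not control separation. See also [BFOSS26] for geometric hashing in MPC, and [CMD26] for a sequential near-linear exact algorithm in $\ell_2^3$.

### 1.4 Our techniques

As in [YV18], we build a sparse graph and then compute its MST. As in [ANOY14, YV18], the exponential dependence on dimension is charged to local memory. In [YV18] this is done with $O(\log n)$ randomly shifted grids. That analysis can plausibly be redone for growing $d$, but it would remain randomized, superlinear in space, and tied to the ambient dimension.

We use a single deterministic recursion on overlapping sets. A few *anchors* assign each point a radius within which it has few neighbors. A net that is fine relative to these radii takes care of all pairs that are not very close. One machine then grows regions on the weighted net, so that every remaining pair lies in a small region. Allowing regions of $h$ hops costs $(h/\eta)^{O(\lambda)}$ local memory. The overlap accumulated over the entire recursion is only $n^{O(1/h)}$, regardless of $\lambda$.

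The ingredients have precedents:

* Anchors resemble density nets [CDG06]. We compute them by merge-and-reduce applied to quorum clustering [CDHKS05].
* Splitting by cardinality, to avoid dependence on the spread, appears in [HM06, OS26a].
* We use Baker's shifting [B94] and Awerbuch's region growing [A85]. Rings and overlapping covers were combined for nearest neighbor search in [IM98].

For the space lower bound we hide one short distance in a high-dimensional torus. An entropy inequality shows that $s$ points contain few of the possible hiding places. Bounding replication through isoperimetry follows [ASSU13, BR17].

## 2 Algorithms

### 2.1 Cover-based algorithm

**Theorem 2.1.** Fix constants $0<\alpha<1$ and $0<\kappa\le 1/21$, and let $s=n^\alpha$. Suppose that $0<\eta\le1$, $\lambda\ge1$ and an integer $h\ge 1/(\alpha\kappa)$, all possibly depending on $n$, satisfy
$$(16h/\eta)^\lambda\le s^\kappa .$$
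Then a deterministic $O(\log n)$-round MPC algorithm computes $(1+\eta)$-approximate $k$-SLC for all $k$ in every $n$-point metric of doubling dimension at most $\lambda$. It uses total space $O(n^{1+5/h})$ and time $\tilde O(s^{1+10\kappa})$ per machine per round. The hidden constants depend only on $\alpha$ and $\kappa$.

Moreover, for every constant $\eta$ there is $c>0$ such that:

1. For $\lambda\le c\log n/\log\log n$, total space $O(n)$ suffices.
2. For $\lambda\le c\log n$, total space $O\big(n^{1+s^{-\kappa/(2\lambda)}}\big)$ suffices.
3. For constant $\lambda$, the time can be reduced to $\tilde O(s)$, with total space $O(n\log n)$.

Part 3 contains the main theorem of [YV18]. Here we describe the algorithm and bound its approximation and output size. The proof is completed in Section 4.

The algorithm has an integer parameter $t$ with
$$t\ge(16h/\eta)^{2\lambda},\qquad t\ge n^{1/h},\qquad t^{10}\le s. \tag{1}$$

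**Definition 2.2 (Cover).** A *cover* of a set $P\subseteq V$ of $m$ points consists of *links* $(W,Q)$, with $\emptyset\ne Q\subseteq W\subseteq P$, and nonempty *children* $C\subseteq P$. A link *serves* the pair $x,y$ if $x,y\in W$ and $\min\{\rho(x,Q),\rho(y,Q)\}\le\eta\rho(x,y)$. We require:

* **(a)** Every pair of points of $P$ is served by a link or lies in a child.
* **(b)** Every link has $|Q|\le t^5$, and $\sum|W|\le 3m$.
* **(c)** Every child has $|C|\le m/t$, and $\sum|C|\le(1+1/h)\,t^{5/h}m$.

**Lemma 2.3.** Assume (1), and let a family of subsets of $V$ have total size $\mathrm{poly}(n)$, each with more than $t^3$ points. Covers of all these sets can be computed deterministically in $O(1)$ rounds. The total space is linear in the input and output, and the time is $\tilde O(st^5)$ per machine per round.

We prove the lemma in Section 4. Whenever a list is cut into blocks of a given size, the last block may be smaller.

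> **Algorithm 1: Cover-based Single-Linkage Clustering**
>
> 1. Set $E=\emptyset$ and $\mathcal F_0=\{V\}$.
> 2. For $i=0,1,\dots$, while $\mathcal F_i\neq\emptyset$, process all $P\in\mathcal F_i$ in parallel:
>    * If $|P|\le t^3$, add an MST of $P$ to $E$.
>    * Otherwise compute a cover of $P$ and put its children in $\mathcal F_{i+1}$. For each link $(W,Q)$, cut $W$ into blocks of $|Q|$ points, and add an MST of $B\cup Q$ to $E$ for each block $B$.
> 3. Output an MST $T$ of the graph $(V,E)$.

Say that an edge set *preserves* the pair $x,y$ if it contains an $x$–$y$ path whose edges all have length at most $(1+\eta)\rho(x,y)$. We use the standard fact that the path between two vertices in an MST minimizes the longest edge among all paths between them.

**Lemma 2.4.** The set $E$ preserves every pair of points of $V$.

*Proof.* We show by induction on $|P|$ that $E$ preserves all pairs in each processed set $P$. This is clear if $|P|\le t^3$, and pairs inside a child are preserved by induction.

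Any other pair is served by a link $(W,Q)$, say with $q\in Q$ and $\rho(x,q)\le\eta\rho(x,y)$. The tree built for the block of $x$ joins $x$ to $q$ by edges of length at most $\rho(x,q)$. The tree built for the block of $y$ joins $q$ to $y$ by edges of length at most $\rho(q,y)\le(1+\eta)\rho(x,y)$. ∎

**Lemma 2.5.** Let $\eta\ge0$. If $E$ preserves all pairs, then an MST $T$ of $(V,E)$ gives a $(1+\eta)$-approximate $k$-SLC for every $k\geq 2$.

*Proof.* The tree $T$ also preserves all pairs. Delete its $k-1$ longest edges, and let $\tau$ be the least deleted length. The tree path between points $x,y$ of different parts uses a deleted edge, so $\rho(x,y)\ge\tau/(1+\eta)$.

On the other hand, every partition into $k$ parts is crossed by at least $k-1$ edges of $T$. One of these has length at most $\tau$, so the optimum is at most $\tau$. ∎

**Lemma 2.6.** If $\mathcal F_i\ne\emptyset$, then $i\le\log_t n$ and the sets of $\mathcal F_i$ have total size at most $e\,n^{1+5/h}$. Moreover, $|E|=O(n^{1+5/h}\log_t n)$.

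*Proof.* By (c), sets in $\mathcal F_i$ have at most $n/t^i$ points, so $i\le\log_t n\le h$. Their total size is at most $n(1+1/h)^it^{5i/h}\le e\,n^{1+5/h}$.

A link has at most $2|W|/|Q|$ blocks, so its sets $B\cup Q$ have total size at most $3|W|$. By (b), a processed set $P$ contributes at most $9|P|$ edges. ∎

### 2.2 Exact clustering under $\ell_1$ and $\ell_\infty$

The following observation transfers the classical range-tree approach to these norms (see [GBT84]) to MPC.

**Proposition 2.7.** For fixed $d$, exact $k$-SLC for all $k$ under $\ell_1^d$ or $\ell_\infty^d$ can be computed deterministically in $O(\log n)$ rounds and total space $\tilde O(n)$.

*Proof.* Cover $\mathbb R^d$ by the cones over the facets of the unit ball. Each cone is given by at most $2d$ linear inequalities $a(z)\ge0$, and on it the norm equals a linear function $g$.

For each such $a$, rank the points by $a(x)$, giving equal values equal ranks. Write $2\,\mathrm{rank}(x)$ and $2\,\mathrm{rank}(y)+1$ in binary with a fixed number $O(\log n)$ of bits. Then $a(y-x)\ge0$ exactly when, for some string $w$, the first number begins with $w0$ and the second with $w1$.

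A *key* is a cone together with one string for each of its inequalities. Let $X$ be the set of points meeting all its conditions of the first kind, and $Y$ the set meeting all those of the second kind. Then $\|y-x\|=g(y)-g(x)$ on $X\times Y$. Every pair occurs in $X\times Y$ for some key, and each point belongs to $O(\log^{2d}n)$ keys.

For each key with $X,Y\neq\emptyset$, find by sorting a maximizer $x^*$ of $g$ on $X$ and a minimizer $y^*$ of $g$ on $Y$. Join $y^*$ to all of $X$ and $x^*$ to all of $Y$. No edge of the walk $x,y^*,x^*,y$ is longer than $\|y-x\|$. Now apply Lemma 2.5 with $\eta=0$. ∎

## 3 Hardness of $k$-SLC

### 3.1 Rounds under $\ell_p$

We use the cycle conjecture of [YV18], and need it only for near-linear total space.

**Conjecture 3.1 (One cycle vs. two cycles).** For every constant $\alpha<1$, an algorithm with local space $N^\alpha$ and total space $\tilde O(N)$ needs $\Omega(\log N)$ rounds to tell, with high probability, an $N$-cycle from two disjoint $N/2$-cycles.

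**Theorem 3.2.** Fix $c>0$ and $1\le p\le\infty$. Let $d=\lceil c\log n/\log\log n\rceil$ and $1\le A\le\log^{O(1)}n$. Under Conjecture 3.1, computing the labels of an $A$-approximate 2-SLC in $\ell_p^d$ with high probability in total space $\tilde O(n)$ is impossible in $o(\log n)$ rounds.

*Proof.* Given a cycle instance, let $M=\lceil\log^C N\rceil$ for a large constant $C$. Place each vertex $v$ at an independent uniform point $z_v\in\{1,\dots,M\}^d$. For each edge $uv$, add the points $z_u+\frac iM(z_v-z_u)$ for $0<i<M$. This takes $O(1)$ rounds and produces $n=NM=\tilde O(N)$ points. Consecutive points are at distance at most $d$.

Take two points from different cycles. The first is a convex combination in which some $z_v$ has coefficient at least $1/2$, and the second does not depend on $z_v$. Condition on all other vertices. In each coordinate, independently, the two points differ by at most $Ad$ with probability at most $5Ad/M$.

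Since $n^{3/d}\le(\log n)^{3/c}$, a large enough $C$ gives $(5Ad/M)^d\le n^{-3}$. So with probability at least $1-1/n$, all distances between different cycles exceed $Ad$.

If there are two cycles, an $A$-approximate clustering therefore has separation above $d$, and separates no consecutive points. If there is one cycle, every 2-clustering separates some consecutive points. We can test which case holds in $O(1)$ rounds. The total space is $\tilde O(N)$, and the local space is at most $N^{\alpha'}$ words for a constant $\alpha'<1$. ∎

### 3.2 Space in doubling metrics

Call an algorithm *black-box* if it learns about the metric only by evaluating distances between points held on one machine in the same round. Its computation and all its other communication are unrestricted. Algorithm 1 is black-box.

**Theorem 3.3.** Let $d\ge1$ be an integer with $5^ds\le n/4$. Consider a randomized black-box algorithm with $R$ rounds and $\mu$ machines, each holding at most $s$ points in a round. Suppose it does one of the following with probability at least $2/3$:

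1. It approximates 2-SLC within a factor below 2 in all metrics of doubling dimension at most $2d+4$.
2. For a constant $A\ge1$, it $A$-approximates $(n-1)$-SLC in all metrics of doubling dimension at most $(d+2)\log_2(8A+1)$.

Then
$$R\cdot\mu s\ \ge\ \frac n{48}\exp\Big(\frac{d}{32\,s^{2/d}}\Big).$$

To compare this with Theorem 2.1, take $d=\Theta(\lambda)$ with $u=\ln s/d\ge1$. The exponent equals $\frac{\alpha}{32u}e^{-2u}\ln n=2^{-O(\log n/\lambda)}\ln n$, which gives the last row of Table 1.

For $d\ge8\ln s/\ln\ln n$ and large $n$, the exponent exceeds $\sqrt{\ln n}$. So once $\lambda\ge C\log n/\log\log n$ for a suitable constant $C$, total space $\tilde O(n)$ is impossible even with polylogarithmically many rounds.

For the proof, let $M=\lceil4s^{1/d}\rceil$ and $\theta=\exp(-d/(32s^{2/d}))$. Call $x,y\in\mathbb Z_M^d$ *adjacent* if $y-x\in\{-1,1\}^d$.

**Lemma 3.4.** A set $U\subseteq\mathbb Z_M^d$ with $|U|\le s$ contains at most $|U|\,2^d\theta$ ordered adjacent pairs.

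*Proof.* Entropies are in nats. The function $\varphi(z)=\max\{0,e^{-z}-1/M\}^2$ is convex and nonincreasing. We first show that every random pair $(a,b)$ in $\mathbb Z_M$ with $b=a\pm1$ satisfies
$$2\ln2-H(b\mid a)-H(a\mid b)\ \ge\ \varphi(H(a,b)). \tag{2}$$

Let $f$ be the distribution of the pair, and put
$$T_1=\sum_j|f(j,j+1)-f(j,j-1)|,\qquad T_2=\sum_j|f(j+1,j)-f(j-1,j)|.$$
Pinsker's and Jensen's inequalities give $\ln2-H(b\mid a)\ge T_1^2/2$ and $\ln2-H(a\mid b)\ge T_2^2/2$.

The possible pairs are the edges of a 2-regular bipartite graph on two copies of $\mathbb Z_M$, whose cycles have at least $M$ edges each. The sum $T_1+T_2$ is the total variation of $f$ around these cycles. Some edge has $f\ge e^{-H(a,b)}$, and some edge on the same cycle has $f\le1/M$. Hence $T_1+T_2\ge2(e^{-H(a,b)}-1/M)$. Since $(T_1^2+T_2^2)/2\ge(T_1+T_2)^2/4$, this proves (2).

Now let $(X,Y)$ be a uniform ordered adjacent pair in $U$, assuming one exists, and let $Z_i=(X_{<i},Y_{<i})$. The chain rule gives
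$$H(Y\mid X)\le\sum_iH(Y_i\mid X_i,Z_i),\qquad \sum_iH(X_i,Y_i\mid Z_i)=H(X,Y)\le\ln(s2^d).$$
The first inequality also holds with $X$ and $Y$ exchanged. Apply (2) conditionally on $Z_i$, sum over $i$, and use convexity:
$$2d\ln2-H(Y\mid X)-H(X\mid Y)\ \ge\ d\,\varphi\big(\ln(2s^{1/d})\big)\ \ge\ \frac d{16s^{2/d}}.$$
By symmetry the two conditional entropies are equal, so $H(Y\mid X)\le\ln(2^d\theta)$. The number of pairs is $e^{H(X)+H(Y\mid X)}\le|U|2^d\theta$. ∎

*Proof of Theorem 3.3.* On $\mathbb Z_M^d\times\mathbb N$, let $\rho'$ be the maximum of the coordinate distances, measured cyclically in the first $d$ coordinates. Call the last coordinate the *layer*.

Form $V$ from three color classes $0,1,2$, each with at least $\lfloor n/3\rfloor$ points. Each class occupies an initial segment of $\mathbb Z_M^d\times\mathbb N$, listed layer by layer. Since $M^d\le5^ds\le n/4$, the classes have $q\geq1$ full layers in common, where $qM^d\ge n/8$. Define the metric $\rho$ as $\rho'$ within a color and as $\max\{2,\rho'\}$ between colors. Each color is connected by unit distances.

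A *candidate* is a pair consisting of a point of color 0 and a point of color 1 or 2, at adjacent positions in the same one of these $q$ layers. There are $2qM^d2^d\ge n2^d/4$ candidates. For a candidate $\{u,v\}$ and any third point $w$,
$$|\rho(u,w)-\rho(v,w)|\le1. \tag{3}$$
Indeed, the numbers $a=\rho'(u,w)$ and $a'=\rho'(v,w)$ differ by at most 1. This settles the case where $w$ has the third color. If $w$ has the color of $u$, then $a\ge1$, and so $|a-\max\{2,a'\}|\le1$. The remaining case is symmetric.

**Part 1.** The *base* instance is $\rho$. A *planted* instance lowers the distance of one candidate to 1, and is a metric by (3).

In either instance, a set of diameter $D$ has each coordinate in an arc or interval of length at most $2D$. Cutting each of these into four and splitting by color gives at most $3\cdot4^{d+1}$ parts of diameter at most $D/2$. So the doubling dimension is at most $2d+4$.

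In a planted instance, splitting off the color that the candidate misses gives separation 2. Every other bipartition has separation 1. Thus any fixed output is correct for at most half of the candidates.

**Part 2.** The base instance adds $A$ to all distances of $\rho$ between distinct points. A planted instance again lowers one candidate to distance 1, and is a metric by (3).

A set of diameter $D<4A$ has at most $3(8A+1)^{d+1}$ points. For $D\ge4A$, cutting each coordinate into eight and splitting by color gives parts of diameter at most $A+D/4\le D/2$. This proves the dimension bound.

An $A$-approximate $(n-1)$-clustering must merge exactly the planted pair. So again any fixed output is correct for at most half of the candidates.

**Counting.** Consider the points on one machine in one round. For each layer and each $j\in\{1,2\}$, apply Lemma 3.4 to the positions of those points that lie in this layer and have color $0$ or $j$. Every point is used at most twice, so the machine holds at most $2s2^d\theta$ candidates.

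Fix the random bits and run the algorithm on the base instance. The fraction of candidates ever held on one machine is at most $8R\mu s\theta/n$. Planting any other candidate leaves the run and its output unchanged. On a uniformly random planted instance, the success probability is therefore at most $1/2+8R\mu s\theta/n$. This must be at least $2/3$, and the bound follows. ∎

## 4 Implementation details and performance analysis

### 4.1 Construction of covers

Fix $P$ with $m>t^3$ points, and write $B(x,D)=\{y\in P:\rho(x,y)\le D\}$.

**Anchors.** Start from the list $P_0=P$. While $|P_i|>t^3$, cut $P_i$ into consecutive blocks of $t^3$ points. In each block, repeat the following step as long as at least $t$ points remain:

> Choose a remaining point $z$ and a group of $t$ remaining points containing $z$, so as to minimize the largest distance from $z$ to the group. Record $z$ and remove the group.

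The recorded points, in block order, form $P_{i+1}$. Thus $|P_{i+1}|=\lfloor|P_i|/t\rfloor$. The process ends after $L\le\log_tn\le h$ stages with a nonempty set $S=P_L$ of at most $t^3$ *anchors*. Put $r(x)=\rho(x,S)$, and note that $|r(x)-r(y)|\le\rho(x,y)$.

**Lemma 4.1.** If $r(x)>0$, then $|B(x,r(x)/3)|\le m/t$.

*Proof.* Let $D_i=(1+1/h)^ir(x)/3$ and $a_i=|P_i\cap B(x,D_i)|$. Since $D_L\le e\,r(x)/3<r(x)$, we have $a_L=0$.

By Fact 1.1, $B(x,D_i)$ splits into at most $K=(4h)^\lambda$ parts of diameter at most $D_i/h$. Consider a block of $P_i$. While at least $tK$ of its points remain in this ball, some part holds $t$ of them. The group chosen at such a step therefore lies within $D_i/h$ of its recorded point.

So all but at most $tK$ points of the block in $B(x,D_i)$ belong to groups whose recorded point lies in $B(x,D_{i+1})$. There are at most $2m/t^{i+3}$ blocks, and hence
$$a_i\le t\,a_{i+1}+2Km/t^{i+2}.$$
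Multiplying by $t^i$ and summing over $i<L$ gives $a_0\le2hKm/t^2$. This is at most $m/t$, because $2hK\le(8h^2)^\lambda\le t$. ∎

The first link of the cover is $(P,S)$.

**Windows.** Give each point with $r(x)>0$ the *level* $\ell(x)=\lfloor\log_{2/\eta}r(x)\rfloor$. Choose a residue $j$ modulo $h$ such that at most $m/h$ points have level congruent to $j$. The *windows* are the nonempty sets
$$\{x:\ j+ih\le\ell(x)\le j+(i+1)h\},\qquad i\in\mathbb Z.$$
Only points whose level is congruent to $j$ lie in two windows. So the windows have total size at most $(1+1/h)m$.

**Nets.** Divide each window $W$ into classes according to level and nearest anchor. There are at most $(h+1)t^3\le t^4$ classes.

Consider a class of level $\ell$, and put $u=(2/\eta)^\ell$ and $\delta=\eta u/(32h^2)$. The class has diameter at most $4u/\eta$. By Fact 1.1, any subset with pairwise distances above $\delta$ has at most $(16h/\eta)^{2\lambda}\le t$ points.

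Cut the class into blocks of $s$ points, and greedily keep a maximal such subset of each block. Repeat on the kept points, stopping after a stage that had only one block. Each earlier stage shrinks the class by a factor of at least $s/(2t)\ge\sqrt s$. So there are at most $2\log_sn\le h$ stages, and every point of the class is within $h\delta$ of a final survivor.

Let $Q$ consist of the survivors of all classes of $W$, and add the link $(W,Q)$. Then $|Q|\le t^5$, and the sets $W$ of all links have total size at most $m+(1+1/h)m\le3m$. This is property (b).

For $x\in W$ let $\pi(x)$ be a nearest point of $Q$, with $\pi(q)=q$ for $q\in Q$. Set $\gamma=1/(32h)$. Since $u\le r(x)$,
$$\rho(x,\pi(x))\le\eta\gamma\,r(x)\le\gamma\, r(x),\qquad r(\pi(x))\ge(1-\gamma)\,r(x). \tag{4}$$

**Children.** For each window, form a graph on $Q$ by joining $q$ and $q'$ when
$$\rho(q,q')\le4\gamma\min\{r(q),r(q')\}.$$
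Give $q$ the weight $w(q)=|\pi^{-1}(q)|\ge1$. Repeat the following until the graph is empty.

1. Take a heaviest remaining vertex $q_0$. Let $B_i$ be the set of vertices within $i$ hops of $q_0$ in the remaining graph.
2. Find the least $i\in\{0,\dots,h-1\}$ with $w(B_{i+1})\le t^{5/h}w(B_i)$.
3. Declare $\pi^{-1}(B_{i+1})$ a child, and delete $B_i$ from the graph.

The index in step 2 exists because $w(B_h)\le|Q|\,w(q_0)\le t^5w(B_0)$.

**Lemma 4.2.** These links and children satisfy (a) and (c).

*Proof.* **Property (a).** Suppose that no link serves $x,y$. The link $(P,S)$ shows that $r(x),r(y)>\eta\rho(x,y)$. So both radii are positive, and their ratio is below $1+1/\eta\le2/\eta$. The two levels differ by at most one, and thus some window $W$ contains both points.

Since $(W,Q)$ does not serve the pair either, (4) gives $\rho(x,y)<\gamma r(x)$. Hence $r(y)\le(1+\gamma)r(x)$, and
$$\rho(\pi(x),\pi(y))\le\gamma r(x)+\gamma r(x)+\gamma r(y)\le\frac{(3+\gamma)\gamma}{1-\gamma}\,r(\pi(x))\le4\gamma\,r(\pi(x)).$$
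The same holds with $x$ and $y$ exchanged, so $\pi(x)$ and $\pi(y)$ are equal or adjacent. When the first of them is deleted, both lie in the current set $B_{i+1}$. The corresponding child contains $x$ and $y$.

**Property (c).** The deleted sets partition $Q$, so the children of a window $W$ have total size at most $t^{5/h}|W|$. Summing over the windows gives the bound on $\sum|C|$.

Let $x$ belong to the child grown from $q_0$. We reach $x$ from $q_0$ by at most $h$ graph edges, followed by the step from $\pi(x)$ to $x$. By the definition of the graph and by (4), a step leaving a point $z$ has length at most $4\gamma r(z)=r(z)/(8h)$.

The quantity $r(q_0)+\rho(q_0,z)$ is at least $r(z)$, so each step multiplies it by at most $1+1/(8h)$. Therefore
$$\rho(q_0,x)\le\Big(\big(1+\tfrac1{8h}\big)^{h+1}-1\Big)r(q_0)\le(e^{1/4}-1)\,r(q_0)<r(q_0)/3.$$
By Lemma 4.1 the child has at most $m/t$ points. ∎

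### 4.2 Execution in MPC

Sorting and prefix sums allow us to group items by key, count and number them within groups, cut groups into blocks, and make a prescribed number of copies of each item. They also allow us to pack jobs of size $O(s)$ onto machines. Each operation takes $O(1)$ rounds and space linear in its input and output. A job whose output may exceed its input is run twice: once to measure the output, and once after space has been assigned.

*Proof of Lemma 2.3.* All sets of the family are handled together, with the name of the set included in every key.

*Anchors.* Let $j$ be the largest integer with $t^{3+j}\le s$. A full block produces exactly $t^2$ points. So if the current list is cut into runs of $t^{3+j}$ points, the next $j+1$ stages can be carried out within each run. They shrink the list by a factor of at least $t^{j+1}>s/t^3\ge\sqrt s$. The number of stages is determined by $m$, and $O(1)$ such batches complete them. A block takes at most $t^2$ steps of time $\tilde O(t^6)$ each, which is $\tilde O(t^5)$ per point.

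*Windows and nets.* To find nearest anchors, copy $S$ to each block of $|S|$ points of $P$. This takes $O(m)$ space. The residue, the windows and the classes are then found by sorting. The nets take $O(\log_sn)=O(1)$ stages, each with time $O(t)$ per point. Copying $Q$ to each block of $|Q|$ points of $W$ gives $\pi$ in time $O(t^5)$ per point, and sorting gives the weights.

*Children.* Each net $Q$, with its radii and weights, forms one job. Adjacency is tested on demand. Only vertices about to be deleted have their neighbors listed, so the job takes time $O(|Q|^2)=O(t^5|Q|)$.

The job outputs the memberships of net points in children. Their number is at most $|Q|^2\le s$, and also at most the total size of the children. Finally, each $x\in W$ is copied once per membership of $\pi(x)$, and the copies are matched to the memberships by sorting. ∎

*Proof of Theorem 2.1.* We may assume that $n$ is large. For any $t$ satisfying (1), Lemmas 2.4 and 2.5 give the approximation guarantee.

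Each MST in step 2 of Algorithm 1 involves at most $2t^5$ points. Prim's algorithm computes it as one job, in linear space and time $O(t^5)$ per point. By Lemmas 2.3 and 2.6, step 2 takes $O(\log_tn)$ rounds, total space $O(n^{1+5/h}\log_tn)$, and time $\tilde O(st^5)$ per machine per round. Step 3 takes $O(\log n)$ rounds within the same bounds.

Choose $t=\lceil s^{2\kappa}\rceil$. The three conditions in (1) follow from $(16h/\eta)^\lambda\le s^\kappa$, from $h\ge1/(\alpha\kappa)$, and from $\kappa\le1/21$, respectively. Since $\log_tn=O(1)$, the general statement follows.

**Part 1.** Take $h=\lceil\log_2n\rceil$, so that $n^{5/h}\le32$. The hypothesis becomes $\lambda\log(16h/\eta)\le\alpha\kappa\log n$, which holds for small $c$.

**Part 2.** Put $u=s^{\kappa/(2\lambda)}$ and $h=\lceil5u\rceil$. For small $c$ we have $u\ge\max\{96/\eta,1/(\alpha\kappa)\}$. Then $16h/\eta\le u^2=s^{\kappa/\lambda}$, so the hypothesis holds, and $5/h\le1/u$.

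**Part 3.** Take $h=\lceil\log_2n\rceil$, and use $t=\lceil(16h/\eta)^{2\lambda}\rceil$ instead. This value is polylogarithmic and satisfies (1), so the bounds above give time $\tilde O(s)$ and total space $O(n\log n)$. ∎

## 5 Conclusions

Approximate Single-Linkage Clustering can be computed deterministically in $O(\log n)$ rounds and linear space up to doubling dimension $\Theta(\log n/\log\log n)$. Black-box algorithms cannot go further, even in near-linear space.

Two questions remain. One is to find the leading constant of this threshold. The other is whether algorithms that read and encode coordinates, to which Theorem 3.3 does not apply, can pass the threshold under $\ell_p$.
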